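# The Critical Horizon of Combinatorial Bandit Bayesian Optimization under Tensor ANOVA Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial bandit Bayesian optimization (CBBO), a learner chooses an input and $k$ entries of a tensor-valued response, observes those entries, and earns their sum. We determine, up to a subpolynomial factor, how many rounds are needed to earn a $1-o(1)$ fraction of the optimal reward. The tensor order is fixed, the input is categorical, and the mode sizes, the ranks and $k$ grow as powers of a scale $t$. The Gaussian prior is known and is a fixed mixture of Kronecker products of orthogonal, incoherent mode projections. This class contains separable and non-separable kernels, strongly correlated slice effects, and low-rank interactions. Under nondegeneracy conditions on $k$ and on the mixture, the critical horizon is $t^{c^\star}$, where $c^\star$ is given by finitely many concave programs and a min-cut recursion. The lower bound holds for every adaptive policy, even without noise, and a batched elimination policy attains it. We also find the exact exponent for every fixed number of batches. For example, finding a near-optimal entry of a $t\times t\times t$ tensor whose modes are equicorrelated at about $1/2$ takes $t^{3}$, $t^{12/7}$ or $t^{8/7}$ evaluations with one, two or at least three exploration batches. Information-gain bounds certify nothing below $t^3$ in this example.

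## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) prior to decide where to spend expensive evaluations. Huang et al. (2026) studied BO with tensor-valued responses and introduced CBBO, in which each experiment consists of one input and a subset of the output entries. The reason to model the tensor structure is that it should save experiments. This paper asks how many it saves.

Regret bounds based on the maximum information gain do not answer this question. If the prior gives each cell some variance of its own, the information gain grows linearly until every cell has been observed. The bounds then say nothing for shorter horizons. An optimizer, however, only needs to learn the cells that are still candidates for the optimum.

The difficulty is that tensor priors are strongly correlated in overlapping directions. Cells in a common slice or fibre share an effect, and these effects are not nested. Learning one effect removes candidates and changes the cost of learning every other effect. The requirement that all $k$ entries share one input adds a further constraint.

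We resolve this interaction for the priors described in the abstract. Our contributions are as follows.

- We determine the optimal reward of CBBO to leading order (Proposition 1).
- We give an explicit cost for learning one effect on the cells that survive the effects already learned. A batched elimination policy achieves near-optimal reward whenever these costs allow it to learn all effects (Theorem 1).
- We prove that no policy can do so with a polynomially shorter horizon (Theorem 2). The two theorems match for every fixed number of batches and for unrestricted adaptivity.
- We evaluate the exponent in closed form for equicorrelated modes of equal size with $k=1$. We also give examples in which the input cannot be chosen first, or an interaction must be learned before a main effect.

The results concern large tensors and a known prior. They do not cover continuous inputs, subsets of size proportional to the tensor, or the rank-one coregionalization matrices used by Huang et al. Below the critical horizon we prove that a constant fraction of the reward is lost, but we do not determine that fraction.

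## 2 Related works

**Tensor and combinatorial GP bandits:** Kronecker covariances are standard for tensor outputs (Kia et al., 2018; Zhe et al., 2019), and Ru et al. (2020) use category-overlap kernels in BO. Srinivas et al. (2010), Sandberg et al. (2025) and Huang et al. (2026) give regret upper bounds in terms of the information gain. Ma and Scarlett (2026) prove a nearly matching lower bound in the frequentist minimax setting. Wüthrich et al. (2021) bound the normalized simple regret for arbitrary Gaussian priors using only the budget and the domain size.

**Random energy models:** With $k=1$ and categorical modes, our prior is essentially the non-hierarchical random energy model of Bolthausen and Kistler (2006). In that case Proposition 1 is the zero-temperature form of their result, which does not involve queries. Addario-Berry and Maillard (2020) find the algorithmic threshold for tree-indexed fields. As in their lower bound, we reveal extra information to obtain independence.

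**Random hypergraphs:** Thresholding each effect turns optimization into a search for a subgraph of a random hypergraph. This is related to the subgraph query problem (Conlon et al., 2019; Feige et al., 2020). Our count of cells that share an input follows the extension-counting idea of Spencer (1990). Our dimension formula has the form of Rado's (1942) rank formula.

Table 1 summarizes the comparison.

*Table 1: Related results.*

| Literature | Setting | Result | Matching bounds on the horizon for tensor priors |
|---|---|---|---|
| Sandberg et al.; Huang et al. | GP with subsets | information-gain upper bounds | no |
| Wüthrich et al. | any Gaussian prior, $k=1$ | upper bound from the domain size | no |
| Bolthausen and Kistler | categorical modes, $k=1$ | free energy | no |
| Addario-Berry and Maillard | trees | linear versus exponential search | no |
| This paper | Definition 2, Assumptions 1–2 | exact exponent for each number of batches | yes |

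## 3 CBBO with tensor ANOVA priors

### 3.1 Tensor ANOVA Gaussian process

Let $t\to\infty$ and $L=\log t$. All exponents, weights and numbers of modes and levels are fixed.

The modes $M=\{1,\dots,m\}$ are split into input modes $X$, possibly none, and output modes $Y\neq\emptyset$. Mode $l$ has an index set $\Omega_l$ of size $t_l=t^{\alpha_l+o(1)}$, with $\alpha_l>0$. A *cell* is a point $\sigma\in\Omega=\prod_l\Omega_l$. Its input is $\sigma_X$ and its output entry is $\sigma_Y$. We write $\alpha(S)=\sum_{l\in S}\alpha_l$, and $\pi_S$ for restriction to the modes in $S$.

**Definition 1 (levels).** Mode $l$ carries orthogonal projections $P_{l,0},\dots,P_{l,p_l}$ on $\mathbb R^{\Omega_l}$ with mutually orthogonal ranges, where $P_{l,0}$ projects onto the constants. They satisfy three conditions.

1. $P_{l,j}$ has constant diagonal and rank $r_{l,j}=t^{\beta_{l,j}+o(1)}$, with $0=\beta_{l,0}\le\beta_{l,1}\le\dots\le\beta_{l,p_l}$.
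2. For $j\ge1$, the off-diagonal entries of the correlation matrix $B_{l,j}=(t_l/r_{l,j})P_{l,j}$ are uniformly $o(1)$.
3. Every input mode is *categorical*, meaning that $p_l=1$ and $P_{l,1}=\mathbf I-P_{l,0}$.

**Definition 2 (prior).** For $a=(a_l)\in\prod_l\{0,\dots,p_l\}$, let $\xi_a$ be independent centered Gaussian fields on $\Omega$ with covariances $\bigotimes_lB_{l,a_l}$. For weights $w_a\ge0$, set
$$f=\sum_a\sqrt{w_a}\,\xi_a .$$
The set of *components* is $\mathcal H=\{a\neq0:w_a>0\}$. The field $\xi_a$ depends only on the modes in its *support* $J(a)=\{l:a_l\ge1\}$.

**Remark 1.** If all modes are categorical, every centered Gaussian prior that is invariant under relabelling within each mode has this form. The $w_a$ are then its ANOVA variance components. A low-rank level is obtained, for instance, from a random symmetric set of $t^\beta$ nonzero Fourier frequencies. The corresponding $\xi_a$ is a Tucker tensor with a Gaussian core. Product weights give separable kernels, and general weights give non-separable ones.

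### 3.2 The problem and its optimal reward

An *action* is a set $\Lambda$ of $k$ cells with a common input. In round $n$ the learner plays $\Lambda_n$ and observes $f(\sigma)$ for each $\sigma\in\Lambda_n$, with independent $\mathcal N(0,\tau^2)$ noise for a fixed $\tau\ge0$. The learner knows the prior and the horizon $N$. The Bayesian regret is
$$R_N=N\cdot\mathrm{OPT}-\mathbb E\sum_{n=1}^N\sum_{\sigma\in\Lambda_n}f(\sigma),\qquad \mathrm{OPT}=\mathbb E\max_\Lambda\sum_{\sigma\in\Lambda}f(\sigma).$$
A *batch* is a block of consecutive rounds whose length and actions are chosen before any of its observations are seen.

**Assumption 1.** Every mode lies in the support of a component. Every input mode lies in the support of a component $a$ with $J(a)\subseteq X$.

**Assumption 2.** $k=\lceil t^\kappa\rceil$, where $0\le\kappa<\alpha(Y)$ and $\kappa\neq\alpha(S)$ for every nonempty $S\subseteq Y$.

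Assumption 1 holds, for example, when every mode has a main effect. Assumption 2 allows $k=1$. It excludes the finitely many exponents at which $k$ matches the size of a full slice.

For $e\in[0,\infty)^{\mathcal H}$ and $S\subseteq M$, put
$$e(S)=\sum_{a:J(a)\subseteq S}e_a,\qquad \varphi_e(S)=\alpha(S)-e(S),\qquad U(e)=\sum_{a\in\mathcal H}\sqrt{2w_ae_a}.$$
The value $e_a$ stands for the event $\xi_a(\sigma)\ge\sqrt{2e_aL}$, which has probability $t^{-e_a+o(1)}$.

**Definition 3.** A vector $e$ is *feasible* if $\varphi_e(S)\ge0$ for all $S$, and $\varphi_e(M)-\varphi_e(S)\ge\kappa$ for some $S\supseteq X$. Let $U^\star$ be the maximum of $U$ over feasible vectors, and let $\mathcal E^\star$ be the set of maximizers.

The first condition ensures that cells with these values exist. The second ensures that $k$ of them share an input.

**Lemma 1.** *Under Assumptions 1–2, $\mathcal E^\star$ is finite. For each $e\in\mathcal E^\star$:*

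1. *every $e_a$ is positive, and $e_a/w_a$ depends only on $J(a)$;*
2. *$\varphi_e(M)=\kappa$, and $\varphi_e(S_0)=0$ for some $S_0\supseteq X$.*

**Proposition 1.** *Under Assumptions 1–2, $\mathrm{OPT}=(U^\star+o(1))\,k\sqrt L$.*

The proofs are in Appendices A and B. By Proposition 1, $R_N=o(Nk\sqrt L)$ means that the policy earns a $1-o(1)$ fraction of the optimal reward.

## 4 The critical horizon

### 4.1 The cost of a component

Fix $e\in\mathcal E^\star$. For $\mathcal C\subseteq\mathcal H$, let $\varphi_{\mathcal C}$ denote $\varphi$ for the vector that equals $e$ on $\mathcal C$ and is zero elsewhere.

**Definition 4.** Set
$$h_{\mathcal C}(S)=\min_{S'\supseteq S}\varphi_{\mathcal C}(S'),\qquad d_a(\mathcal C)=\min_{S\subseteq M}\Big\{\varphi_{\mathcal C}(S)+\sum_{l\notin S}\beta_{l,a_l}\Big\},$$
$$c_a(\mathcal C)=\max\big\{d_a(\mathcal C)-\kappa,\ h_{\mathcal C}(J(a)\cap X)\big\}.$$

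These quantities have a simple meaning. After the components in $\mathcal C$ have been used to discard cells, the survivors have at most about $t^{h_{\mathcal C}(S)}$ distinct restrictions to $S$. On the survivors, $\xi_a$ has about $t^{d_a(\mathcal C)}$ degrees of freedom. A round supplies $k$ observations but visits only one input, which explains the two terms in $c_a$.

**Definition 5.** For $q\ge1$, set
$$c_q^\star=\min_{e\in\mathcal E^\star}\ \min_{\emptyset=\mathcal C_0\subseteq\dots\subseteq\mathcal C_q=\mathcal H}\ \max_{1\le i\le q}\ \max_{a\in\mathcal C_i\setminus\mathcal C_{i-1}}c_a(\mathcal C_{i-1}),\qquad c^\star=c^\star_{|\mathcal H|}.$$

**Lemma 2.** *The function $h_{\mathcal C}$ is submodular, and $c_a(\mathcal C)$ is nonincreasing in $\mathcal C$. With $J=J(a)$,*
$$d_a(\mathcal C)=\min_{J\cap X\subseteq S\subseteq J}\Big\{h_{\mathcal C}(S)+\sum_{l\in J\setminus S}\beta_{l,a_l}\Big\}.\tag{1}$$
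*For any $c\ge0$, the sets*
$$\mathcal C_0=\emptyset,\qquad\mathcal C_{i+1}=\{a\in\mathcal H:c_a(\mathcal C_i)\le c\}\tag{2}$$
*are increasing. We have $c\ge c_q^\star$ if and only if $\mathcal C_q=\mathcal H$ for some $e\in\mathcal E^\star$. Moreover,*
$$c^\star=\min_{e\in\mathcal E^\star}\ \max_{\mathcal C\subsetneq\mathcal H}\ \min_{a\notin\mathcal C}c_a(\mathcal C).\tag{3}$$

The proof is in Appendix A.

### 4.2 Component elimination

Choose $e$ attaining $c_q^\star$, and form the sets (2) with threshold $c_q^\star$. For each support $J$, define
$$F_{J,i}=\sum_{a\in\mathcal C_i,\,J(a)=J}\sqrt{w_a}\,\xi_a,\qquad\theta_{J,i}=\sum_{a\in\mathcal C_i,\,J(a)=J}\sqrt{2w_ae_aL}.$$
Empty sums are ignored below.

**Algorithm 1 (component elimination with tolerance $\eta$).**

1. Set $\mathcal A_0=\Omega$.
2. For $i=1,\dots,q$, use one batch to compute estimates $\hat F_{J,i}$ on $\mathcal A_{i-1}$, as specified in Appendix C. Keep
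$$\mathcal A_i=\{\sigma\in\mathcal A_{i-1}:\hat F_{J,i}(\sigma)\ge(1-2\eta)\theta_{J,i}\text{ for all }J\}.$$
3. Play an action contained in $\mathcal A_q$ in all remaining rounds.

If an exploration batch would exceed $N/L$ rounds, or $\mathcal A_q$ contains no action, play a fixed action for the remaining rounds.

**Theorem 1.** *Under Assumptions 1–2, let $N=\lceil t^c\rceil$ with $c>c_q^\star$. If $\eta\to0$ sufficiently slowly, Algorithm 1 uses at most $q+1$ batches and has $R_N=o(Nk\sqrt L)$.*

The proof is in Appendix C. The learner observes only the sum of the components, and separating them individually can cost more than the budget. A submodularity argument shows that the sums $F_{J,i}$ can still be recovered within the budget.

### 4.3 The matching lower bound

**Theorem 2.** *Under Assumptions 1–2, let $N=\lceil t^c\rceil$ with $0<c<c_q^\star$. There is $\varepsilon>0$ such that, for all large $t$, every policy with at most $q+1$ batches has*
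$$R_N\ge\varepsilon Nk\sqrt L.$$
*If $c<c^\star$, the same holds for every policy. Both statements remain true if each component is observed separately and without noise at the played cells.*

The proof is in Appendix D. A set $\mathcal C$ attaining the maximum in (3) is an obstruction. Even if its components are revealed everywhere, a policy learns something substantial about the other components at only a polynomially small fraction of the surviving cells.

## 5 Examples

The computations for this section are in Appendix E.

### 5.1 Equicorrelated modes

Take $m$ categorical output modes of size $t$, no input, and $k=1$. Let the covariance be $\bigotimes_l(\rho B_{l,0}+(1-\rho)B_{l,1})$ with $0<\rho<1$. Distinct indices of a mode then have correlation $\rho+O(1/t)$.

**Corollary 1.** *Let $e_i=m(1-\rho)^i\rho^{m-i}/(1-\rho^m)$. Then*
$$c^\star=\max_{1\le p\le m}\ \min_{s\in\{p,m\}}\Big\{s-\sum_{i=1}^{p-1}\binom si e_i\Big\}.$$
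*For $m=3$ and $\rho=1/2$, we have $c_1^\star=3$, $c_2^\star=12/7$ and $c_3^\star=c^\star=8/7$.*

For large $t$, this covariance dominates $(1-\rho)^m\mathbf I$. When $\tau>0$, the information gain therefore satisfies $\gamma_N\ge\frac N2\log(1+(1-\rho)^m/\tau^2)$ for $N\le t^m$. A regret bound of order $\sqrt{N\gamma_NL}$ is never $o(N\sqrt L)$ in that range.

### 5.2 A shared input

Take three categorical modes of size $t$, with $X=\{1\}$ and $\kappa=1/2$. Let the components have supports $\{1\}$, $\{1,2\}$, $\{1,2,3\}$ and weights $1,3,1$. Then
$$\mathcal E^\star=\{(\tfrac12,\tfrac32,\tfrac12)\},\qquad U^\star=5,\qquad(c_1^\star,c_2^\star,c^\star)=(\tfrac52,\tfrac32,1).$$
Committing to the input with the largest main effect loses a constant fraction of the reward at every horizon. The input has to be selected jointly with an output slice.

### 5.3 A low-rank interaction

Take a $t\times t$ output, no input, and $k=1$. Let the prior consist of a row effect of rank $t^{1+o(1)}$ and weight $w_1$, and an interaction of weight $w_2\ge w_1$. The interaction has rank $t^{\beta+o(1)}$ in both modes, with $0<\beta<1/2$. Then
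$$c^\star=\max\Big\{2\beta,\ \frac{2w_1}{w_1+w_2}\Big\}.$$
This value is attained by learning the interaction before the main effect. The opposite order has exponent at least $1$.

## 6 Conclusion and discussion

For tensor ANOVA priors satisfying Assumptions 1–2, we have determined the horizon exponent at which CBBO can first earn nearly the optimal reward, for every number of batches. The exponent is governed by the dimension of each effect on the surviving cells. It can be far smaller than the exponent at which information-gain bounds become useful.

The exact regret for $c\le c^\star$ remains open. There a policy may aim for one of many moderately good cells, which resembles the general subgraph query problem. Our lower bound uses the fact that near-optimal cells are scarce. Continuous inputs and unknown weights are also open.

## A The proofs of Lemmas 1 and 2

The function $\varphi_e$ is submodular, because $\alpha$ is modular and each indicator $\mathbf 1\{J(a)\subseteq S\}$ is supermodular.

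**Proof of Lemma 1.** The feasible set is a union of polytopes indexed by $S\supseteq X$. The constraint specific to $S$ is
$$\sum_{a:J(a)\not\subseteq S}e_a\le\alpha(M\setminus S)-\kappa.$$
By Assumption 2, a nonempty polytope has either a positive right-hand side here, or $S=M$ and $\kappa=0$. In both cases it contains a strictly positive vector. The polytope for $S=X$ is nonempty.

The function $U$ is strictly concave and has infinite slope at $e_a=0$. It therefore has a unique maximizer on each nonempty polytope, and that maximizer is strictly positive. The constraints depend only on the sums of $e_a$ over equal supports. By Cauchy–Schwarz, $e_a/w_a$ is constant on each support.

Fix $e\in\mathcal E^\star$, and call $S$ *tight* if $\varphi_e(S)=0$. Submodularity and nonnegativity imply that unions of tight sets are tight. Let $S_0$ be the largest tight set.

If $J(a)\subseteq X$, increasing $e_a$ leaves $\varphi_e(M)-\varphi_e(S)$ unchanged for all $S\supseteq X$. Optimality then forces $J(a)\subseteq S_0$. Assumption 1 gives $X\subseteq S_0$.

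Feasibility gives $\varphi_e(M)\ge\kappa$. If the inequality were strict, then $S_0\neq M$ and some component would have $J(a)\not\subseteq S_0$. A small increase of $e_a$ would preserve feasibility, with witness $S_0$. This contradicts optimality. ∎

**Proof of Lemma 2.** Let $S_1',S_2'$ attain $h_{\mathcal C}(S_1),h_{\mathcal C}(S_2)$. Testing $S_1'\cup S_2'$ and $S_1'\cap S_2'$ proves that $h_{\mathcal C}$ is submodular. Monotonicity of $c_a$ follows from that of $\varphi_{\mathcal C}$.

For (1), first let $S$ range over all subsets of $J$. Replacing a set in Definition 4 by its intersection with $J$ shows that the right side is at most $d_a$. Replacing a set in (1) by a superset attaining $h_{\mathcal C}$ gives the reverse inequality. For $l\in J\cap X$, we have $h_{\mathcal C}(S\cup\{l\})\le h_{\mathcal C}(S)+\alpha_l$ and $\beta_{l,a_l}=\alpha_l$. We may therefore require $S\supseteq J\cap X$.

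By monotonicity and induction, the sets (2) increase and contain the terms of every chain whose costs are at most $c$. They also form such a chain. This proves the characterization of $c_q^\star$.

For (3), take a chain with costs at most $c$ and a set $\mathcal C\subsetneq\mathcal H$. A first component of the chain outside $\mathcal C$ has $c_a(\mathcal C)\le c$. Conversely, if every proper subset $\mathcal C$ admits such a component, adding one at a time produces a chain of length $|\mathcal H|$. ∎

## B The proof of Proposition 1

Throughout the appendices, put $A=\alpha(M)$, and write "whp" for "with probability tending to one". The constant field $\xi_0$ adds the same mean-zero amount to every action, so we omit it from rewards.

Since $\mathbb E\max_\sigma f(\sigma)^2=O(L)$, an event of probability $o(1)$ contributes $o(k\sqrt L)$ to the expected reward of a round. We use this fact without further comment.

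Choose unit vectors $v_{l,j,i}$, $i\in\Omega_l$, with Gram matrix $B_{l,j}$. We realize the components as
$$\xi_a(\sigma)=\langle g_a,\psi_{a,\sigma}\rangle,\qquad\psi_{a,\sigma}=\bigotimes_lv_{l,a_l,\sigma_l},$$
where the $g_a$ are independent standard Gaussian vectors. Define
$$\mathcal G(e)=\{\sigma:\xi_a(\sigma)\ge\sqrt{2e_aL}\text{ whenever }e_a>0\}.$$

**Lemma 3.** *Fix $e\in[0,\infty)^{\mathcal H}$ and $\eta>0$.*

1. *$\mathbb E|\pi_S\mathcal G(e)|\le t^{\varphi_e(S)+o(1)}$, with equality for $S=M$.*
2. *If $\sigma,\sigma'$ agree exactly on the modes in $S$, then uniformly $\mathbb P(\sigma,\sigma'\in\mathcal G(e))\le t^{-2e(M)+e(S)+o(1)}$.*
3. *Whp, every input has at most $t^{D+\eta}$ cells in $\mathcal G(e)$, where $D=\max_{S\supseteq X}\{\varphi_e(M)-\varphi_e(S)\}$.*

*Proof.* Part 1 follows from the Gaussian tail and independence of the components supported in $S$.

Consider a fixed number $s$ of cells, with $n_a$ distinct restrictions to $J(a)$. The corresponding values of $\xi_a$ have pairwise correlations $o(1)$. Their sum therefore has variance $n_a(1+o(1))$. Applying the Gaussian tail bound to each sum gives
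$$\mathbb P(\text{all }s\text{ cells lie in }\mathcal G(e))\le t^{-\sum_an_ae_a+o(1)}.\tag{4}$$
The case $s=2$ is part 2.

For part 3, let $Z_x$ count the cells of $\mathcal G(e)$ at input $x$. Expand $Z_x^s$ over ordered tuples. For the $i$th cell, let $S_i$ consist of $X$ and the modes in which its index occurred in an earlier cell. Given $S_i$ and the earlier cells, there are at most $s^mt^{\alpha(M\setminus S_i)+o(1)}$ choices for this cell. It supplies a new restriction for every $a$ with $J(a)\not\subseteq S_i$.

By (4), $\mathbb EZ_x^s\le t^{sD+o(1)}$. Take $s>A/\eta$, apply Markov's inequality, and sum over inputs. ∎

**Lemma 4.** *For $e\in\mathcal E^\star$ and $0<\eta<1$, whp $\mathcal G((1-\eta)e)$ contains an action.*

*Proof.* Let $e'=(1-\eta/2)e$ and $Z=|\mathcal G(e')|$. Since $\varphi_{e'}\ge0$, Lemma 3 gives
$$\mathbb EZ^2\le\sum_St^{2\varphi_{e'}(M)-\varphi_{e'}(S)+o(1)}\le t^{o(1)}(\mathbb EZ)^2.$$
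By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $t^{-o(1)}$. If $\kappa=0$, this event supplies an action.

If $\kappa>0$, the set $S_0$ of Lemma 1 differs from $M$, so some component is not supported in it. Hence $\varphi_{e'}(M)-\varphi_{e'}(S_0)=\kappa+2\nu$ for some $\nu>0$. Except with probability $t^{-\nu+o(1)}$, the cells of $\mathcal G(e')$ use at most $t^{\varphi_{e'}(S_0)+\nu}$ inputs. By the pigeonhole principle, $\mathcal G(e')$ again contains an action with probability at least $t^{-o(1)}$.

The variable
$$W=\max_\Lambda\min_{\sigma\in\Lambda}\min_{a\in\mathcal H}\{\xi_a(\sigma)-\sqrt{2e_a'L}\}$$
is a $1$-Lipschitz function of $(g_a)$, and $\mathbb P(W\ge0)\ge t^{-o(1)}$. Gaussian concentration about the median gives $W\ge-o(\sqrt L)$ whp. Since all $e_a$ are positive, the claim follows. ∎

For $0<\zeta<1$, let $\mathcal N_\zeta=\bigcup_{e\in\mathcal E^\star}\mathcal G((1-\zeta)e)$.

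**Lemma 5.** *For every $\zeta\in(0,1)$ there is $\varepsilon>0$ such that, for every $\varepsilon'>0$, whp all actions satisfy*
$$\sum_{\sigma\in\Lambda}f(\sigma)\le\sqrt L\,\big[k(U^\star+\varepsilon')-\varepsilon|\Lambda\setminus\mathcal N_\zeta|\big].$$

*Proof.* Call $e$ *$\eta$-feasible* if $\varphi_e\ge-\eta$ and $\varphi_e(M)-\varphi_e(S)\ge\kappa-2\eta$ for some $S\supseteq X$. These vectors are bounded, and their limit points as $\eta\to0$ are feasible.

Every maximizer is strictly positive. Compactness therefore gives $\varepsilon>0$ such that, for all small $\eta$, each $\eta$-feasible $e$ satisfies one of
$$U(e+\eta\mathbf 1)\le U^\star-\varepsilon,\qquad e\ge(1-\zeta)e^\star\ \text{ for some }e^\star\in\mathcal E^\star.$$
Take $\eta$ small enough that also $U(e+\eta\mathbf 1)\le U^\star+\varepsilon'/2$ for all such $e$.

Assign to each cell the vector $e$ obtained by rounding $(\xi_a(\sigma)_+^2/(2L))_a$ down to multiples of $\eta$. Then $\sigma\in\mathcal G(e)$ and $f(\sigma)\le U(e+\eta\mathbf 1)\sqrt L$. Whp all coordinates are at most $A+1$, so only boundedly many vectors occur.

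Suppose such a vector is not $\eta$-feasible. By Lemma 3, whp either $\mathcal G(e)$ is empty or it has at most $t^{\kappa-\eta}$ cells at each input. Thus every action has $o(k)$ cells whose vector is not $\eta$-feasible. Each contributes $O(\sqrt L)$. Summing the bounds for the other cells proves the lemma. ∎

Lemma 4 gives the lower bound in Proposition 1, and Lemma 5 gives the upper bound. ∎

## C The proof of Theorem 1

### C.1 Estimating a mode projection

We use Bernstein's inequality in a Hilbert space (Pinelis, 1994). If $Z_s$ are independent and centered, with $\|Z_s\|\le b$ and $\sum_s\mathbb E\|Z_s\|^2\le v$, then
$$\mathbb P\Big(\Big\|\sum_sZ_s\Big\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$

**Lemma 6.** *Let $P=P_{l,0}+\dots+P_{l,j}$. There is a matrix $Q_{l,j}$ with at most $t^{\beta_{l,j}+o(1)}$ nonzero columns such that*
$$\max_i\big((Q_{l,j}-P)B(Q_{l,j}-P)^\top\big)_{ii}=o(1)$$
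*for every $B\in\{B_{l,0},\dots,B_{l,p_l},\mathbf I\}$.*

*Proof.* Let $r$ be the rank of $P$ and $n=\lceil rL^2\rceil$. Draw $i_1,\dots,i_n$ independently and uniformly from $\Omega_l$. Set
$$Q(i,i')=\frac{t_l}{n}\sum_{s=1}^nP(i,i_s)\mathbf 1\{i'=i_s\}.$$

Let $v_i$ be unit vectors with Gram matrix $B$. Since $P$ has diagonal $r/t_l$, the vectors $t_lP(i,i_s)v_{i_s}$ have norm at most $r$ and mean squared norm $r$. Their mean is $\sum_{i'}P(i,i')v_{i'}$.

Bernstein's inequality shows that their average is within $L^{-1/4}$ of this mean, except with probability $2e^{-L^{3/2}/4}$. The squared distance is the diagonal entry in the statement. A union bound over $i$ and $B$ supplies the required realization. ∎

### C.2 Recovering the sums

Fix a batch $i$ and a support $J$ of a component in $\mathcal C_i$. Write $h=h_{\mathcal C_{i-1}}$. Then $h(J\cap X)\le c_q^\star$.

A *box* is a vector $u\in\prod_{l\in J}\{1,\dots,p_l,\infty\}$ with $u_l=\infty$ on $J\cap X$. Define
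$$S(u)=\{l\in J:u_l=\infty\},\qquad\mathrm{cost}(u)=h(S(u))+\sum_{l\in J\setminus S(u)}\beta_{l,u_l},$$
$$F^u=\sum_{a\in\mathcal H:\,J(a)=J,\ a_J\le u}\sqrt{w_a}\,\xi_a.$$
Call $u$ *affordable* if $\mathrm{cost}(u)\le c_q^\star+\kappa$. By (1) and monotonicity of $\beta_{l,j}$ in $j$, a component with support $J$ belongs to $\mathcal C_i$ exactly when it lies below an affordable box.

**Lemma 7.** *$F_{J,i}$ is a fixed integer combination of fields $F^u$ with $u$ affordable.*

*Proof.* The cost is submodular under coordinatewise minimum and maximum. Indeed, $h$ is submodular and the remaining terms each depend on one coordinate.

Let $u$ be affordable, and let $u'$ be a maximal affordable box. Either $u\vee u'=u'$ or $u\vee u'$ is not affordable. In both cases $\mathrm{cost}(u\vee u')\ge\mathrm{cost}(u')$. Submodularity then gives $\mathrm{cost}(u\wedge u')\le\mathrm{cost}(u)$.

By induction, every meet of maximal affordable boxes is affordable. Inclusion–exclusion over the maximal boxes proves the claim. ∎

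Orthogonality of the levels gives $F^u=(\bigotimes_l\Pi_l)f$, with the factors below. We replace each factor by its sampled version $\hat\Pi_l$.

| Mode | $\Pi_l$ | $\hat\Pi_l$ |
|---|---|---|
| $l\notin J$ | $P_{l,0}$ | $Q_{l,0}$ |
| $l\in J\setminus S(u)$ | $P_{l,1}+\dots+P_{l,u_l}$ | $Q_{l,u_l}-Q_{l,0}$ |
| $l\in S(u)$ | $\mathbf I-P_{l,0}$ | $\mathbf I-Q_{l,0}$ |

Set $\hat F^u=(\bigotimes_l\hat\Pi_l)\bar y$, where $\bar y$ averages $\lceil L\rceil$ fresh observations of each required cell. Combine these estimates as in Lemma 7 to obtain $\hat F_{J,i}$.

**Accuracy.** For the analysis, draw the noise at all cells in advance, separately for each batch and box. The error $\hat F^u-F^u$ is then a centered Gaussian field on all of $\Omega$.

For each $a$, including $a=0$, the vector $\sum_{i'}\Pi_l(\sigma_l,i')v_{l,a_l,i'}$ equals either $v_{l,a_l,\sigma_l}$ or zero. Lemma 6 shows that replacing $\Pi_l$ by $\hat\Pi_l$ changes it by $o(1)$ in norm. The tensor product of these vectors therefore also changes by $o(1)$.

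Lemma 6 with $B=\mathbf I$ bounds the row norms of $\hat\Pi_l$ by $1+o(1)$. The observation noise thus contributes variance $O(1/L)$. Every error has variance $o(1)$, and a union bound gives, whp,
$$\max_{J,i,\sigma}|\hat F_{J,i}(\sigma)-F_{J,i}(\sigma)|=o(\sqrt L).\tag{5}$$

**Number of rounds.** To evaluate $\hat F^u$ on $\mathcal A_{i-1}$, each coordinate in $S(u)$ is taken either from a cell of $\mathcal A_{i-1}$ or from the $t^{o(1)}$ columns of $Q_{l,0}$. All other coordinates come from the sampled columns. The required cells therefore number at most
$$|\pi_{S(u)}\mathcal A_{i-1}|\;t^{\sum_{l\in J\setminus S(u)}\beta_{l,u_l}+o(1)}.\tag{6}$$
They use at most $|\pi_{J\cap X}\mathcal A_{i-1}|\,t^{o(1)}$ inputs. A set of $n$ cells at $n'$ inputs can be observed in $n/k+n'$ rounds, by padding incomplete actions.

### C.3 The regret

Fix a small $\eta>0$, and first ignore the limit on batch lengths. On the event (5),
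$$\mathcal G((1-\eta)^2e)\subseteq\mathcal A_i\subseteq\{\sigma:F_{J,i}(\sigma)\ge(1-3\eta)\theta_{J,i}\text{ for all }J\}.\tag{7}$$
The fields $F_{J,i}$ are independent across $J$. Proportionality in Lemma 1 gives
$$\frac{\theta_{J,i}^2}{2\operatorname{Var}F_{J,i}(\sigma)}=L\sum_{a\in\mathcal C_i,\,J(a)=J}e_a.$$
The restriction to $S'$ of the last set in (7) therefore has expected size at most $t^{\varphi_{\mathcal C_i}(S')+6\eta A+o(1)}$. Apply Markov's inequality and minimize over $S'\supseteq S$. Whp, for all $i$ and $S$,
$$|\pi_S\mathcal A_i|\le t^{h_{\mathcal C_i}(S)+7\eta A}.$$

By (6) and affordability, each exploration batch needs at most $t^{c_q^\star+7\eta A+o(1)}$ rounds. This is less than $N/L$ when $\eta$ is small, so whp the limit is never reached.

By Lemma 4 and (7), whp $\mathcal A_q$ contains an action. Since $\mathcal C_q=\mathcal H$, each of its cells has reward at least $(1-3\eta)U^\star\sqrt L$. Exploration takes at most $qN/L$ rounds and costs $o(Nk\sqrt L)$. Proposition 1 now gives
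$$R_N\le(3\eta U^\star+o(1))Nk\sqrt L.$$
A diagonal choice of $\eta\to0$ finishes the proof. ∎

## D The proof of Theorem 2

Give the policy the noiseless value of every component at each played cell. An unrestricted policy is treated as one with $N$ batches of one round each.

Fix $e\in\mathcal E^\star$, and form the sets (2) with threshold $c$. If $c<c_q^\star$, then $\mathcal C_q\neq\mathcal H$. If $c<c^\star$, then $\mathcal C_i\neq\mathcal H$ for all $i$. There are finitely many costs, so we can choose $\delta>0$, common to all $e\in\mathcal E^\star$, such that
$$c_a(\mathcal C_i)\ge c+\delta\qquad\text{whenever }a\notin\mathcal C_{i+1}.\tag{8}$$
Choose $\zeta=\min\{1/2,\delta/(8A)\}$. Write $\mathcal G_{\mathcal C}$ for $\mathcal G$ of the vector that equals $(1-\zeta)e$ on $\mathcal C$ and is zero elsewhere.

Let $V_{a,i}$ be the span of $\psi_{a,\sigma}$ over cells played in the first $i$ batches. A cell $\sigma$ is *exposed in $a$* after batch $i$ if the projection of $\psi_{a,\sigma}$ onto $V_{a,i}$ has norm greater than $1/L$. A played cell is exposed in every component.

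### D.1 Few surviving cells can be exposed

**Lemma 8.** *Suppose $c_a(\mathcal C)\ge c+\delta$. For any $N$ actions, even ones chosen with knowledge of all components, the expected number of cells of $\mathcal G_{\mathcal C}$ exposed in $a$ is at most*
$$t^{\varphi_{\mathcal C}(M)-\delta/2+\zeta A+o(1)}.$$

*Proof.* Let $\Gamma=\sum_{\sigma\in\mathcal G_{\mathcal C}}\psi_{a,\sigma}\psi_{a,\sigma}^\top$. For any subspace $V$, the number of these vectors whose projection onto $V$ has norm greater than $1/L$ is at most
$$L^2\operatorname{tr}(P_V\Gamma)\le L^2\sqrt{\dim V}\,\|\Gamma\|_F.\tag{9}$$
We have
$$\mathbb E\|\Gamma\|_F^2=\sum_{\sigma,\sigma'}\mathbb P(\sigma,\sigma'\in\mathcal G_{\mathcal C})\prod_lB_{l,a_l}(\sigma_l,\sigma_l')^2.$$

Group the pairs by the set $S$ of modes on which they agree. Since $\|B_{l,j}\|_F^2=t_l^2/r_{l,j}$, the products in this group sum to at most
$$\prod_{l\in S}t_l\prod_{l\notin S}\frac{t_l^2}{r_{l,a_l}}.$$
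Lemma 3(2) and $e(M)\le A$ then give
$$\mathbb E\|\Gamma\|_F^2\le\sum_St^{2\varphi_{\mathcal C}(M)-\varphi_{\mathcal C}(S)-\sum_{l\notin S}\beta_{l,a_l}+2\zeta A+o(1)}=t^{2\varphi_{\mathcal C}(M)-d_a(\mathcal C)+2\zeta A+o(1)}.\tag{10}$$
If $d_a(\mathcal C)\ge c+\kappa+\delta$, the claim follows from (9), (10) and $\dim V\le Nk$.

Otherwise $h_{\mathcal C}(J(a)\cap X)\ge c+\delta$. Let $a'$ agree with $a$ on $X$ and vanish on $Y$. The span $V'$ of the played vectors $\psi_{a',\sigma}$ has dimension at most $N$, because at most $N$ inputs are visited.

The span of the played vectors $\psi_{a,\sigma}$ lies in the tensor product of $V'$ with the whole output feature space. Exposure in $a$ thus implies $\|P_{V'}\psi_{a',\sigma}\|>1/L$. Formulas (1), (9) and (10) do not require a positive weight, so they apply to $a'$. By (1), $d_{a'}(\mathcal C)=h_{\mathcal C}(J(a)\cap X)\ge c+\delta$, which proves the claim. ∎

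### D.2 Unexposed components remain random

For $\mathcal C\subseteq\mathcal H$, let $\mathcal F_0^{\mathcal C}$ contain the entire fields $\xi_b$ for $b\in\mathcal C\cup\{0\}$, the noise, and the policy's random seed. Let $\mathcal F_i^{\mathcal C}$ also contain the other components at all cells played in the first $i$ batches. The actions in batch $i+1$ are $\mathcal F_i^{\mathcal C}$-measurable.

**Lemma 9.** *Fix a cell $\sigma$. Let $E$ be a disjoint union of events $E_i\in\mathcal F_i^{\mathcal C}$. Suppose that on $E_i$ the cell is not exposed after batch $i$ in any component outside $\mathcal C$. Then*
$$\mathbb P\big(E\cap\{\sigma\in\mathcal G_{\mathcal H\setminus\mathcal C}\}\big)\le t^{-(1-\zeta)\sum_{b\notin\mathcal C}e_b+o(1)}\,\mathbb P(E)+|\mathcal H|e^{-L^2/2}.$$

*Proof.* By induction on $i$, conditionally on $\mathcal F_i^{\mathcal C}$, the projections of $g_b$ onto $V_{b,i}^\perp$ are standard Gaussian and independent across $b\in\mathcal H\setminus\mathcal C$. Put
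$$\mu_{b,i}=\langle g_b,P_{V_{b,i}}\psi_{b,\sigma}\rangle,\qquad s_{b,i}=\|P_{V_{b,i}}\psi_{b,\sigma}\|^2.$$
The sequence $s_{b,i}$ is predictable, and $\exp(L^2\mu_{b,i}-L^4s_{b,i}/2)$ is a martingale of mean one.

Stop this martingale at $i$ on $E_i$, and at the last batch otherwise. On $E_i$ we have $s_{b,i}\le L^{-2}$. Optional stopping gives
$$\mathbb P\Big(\bigcup_i\big(E_i\cap\{\mu_{b,i}>1\}\big)\Big)\le e^{-L^2/2}.$$

On the rest of $E_i$, the values $\xi_b(\sigma)$ are conditionally independent Gaussians with means and variances at most one. The conditional probability that all exceed their thresholds is at most
$$\prod_{b\notin\mathcal C}\exp\Big(-\tfrac12\big(\sqrt{2(1-\zeta)e_bL}-1\big)^2\Big)=t^{-(1-\zeta)\sum_{b\notin\mathcal C}e_b+o(1)}.$$
Summing over $i$ proves the lemma. ∎

### D.3 The regret

Say that $\sigma$ *breaks* at batch $i$ if this is the first batch after which it is exposed in a component outside $\mathcal C_i$.

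Fix one of the finitely many distinct sets $\mathcal C$ in (2). For each $i$ with $\mathcal C_i=\mathcal C$, let $E_i$ be the event that $\sigma\in\mathcal G_{\mathcal C}$ and $\sigma$ breaks at batch $i+1$. Exposure depends only on the actions, so $E_i\in\mathcal F_i^{\mathcal C}$. On $E_i$, the cell is not exposed outside $\mathcal C$ after batch $i$. Lemma 9 therefore applies to $E=\bigcup_iE_i$.

By (8), on $E$ the cell is eventually exposed in some $a$ with $c_a(\mathcal C)\ge c+\delta$. Lemma 8 gives
$$\sum_\sigma\mathbb P(E)\le t^{\varphi_{\mathcal C}(M)-\delta/2+\zeta A+o(1)}.$$
By Lemma 1, $\varphi_{\mathcal C}(M)-\sum_{b\notin\mathcal C}e_b=\kappa$. Apply Lemma 9 and sum over $\sigma$ and $\mathcal C$. The additive error terms vanish faster than any power of $t$, so
$$\mathbb E\big|\{\sigma\in\mathcal G_{\mathcal H}:\sigma\text{ breaks}\}\big|\le t^{\kappa-\delta/2+2\zeta A+o(1)}=o(k).\tag{11}$$

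If $c<c^\star$, every $\mathcal C_i$ is a proper subset of $\mathcal H$, so every played cell breaks. Hence $\mathbb E|\Lambda_n\cap\mathcal G_{\mathcal H}|=o(k)$ in every round.

Suppose instead that $c<c_q^\star$ and the policy has at most $q+1$ batches. Cells played in the first $q$ batches break, because $\mathcal C_q\neq\mathcal H$. For a fixed round $n$, let $E$ be the event that this round lies in batch $q+1$, that $\sigma\in\Lambda_n$, and that $\sigma$ has not broken by batch $q$.

This event belongs to $\mathcal F_q^{\mathcal C_q}$, and $\sum_\sigma\mathbb P(E)\le k$. By Lemma 9, the expected number of such cells in $\mathcal G_{\mathcal H}$ is at most
$$k\,t^{-(1-\zeta)\sum_{b\notin\mathcal C_q}e_b+o(1)}+o(1)=o(k).$$
Together with (11), this again gives $\mathbb E|\Lambda_n\cap\mathcal G_{\mathcal H}|=o(k)$.

All these estimates are uniform over rounds and policies. Summing over the finite set $\mathcal E^\star$ gives $\mathbb E|\Lambda_n\cap\mathcal N_\zeta|=o(k)$. Take $\varepsilon$ from Lemma 5 and $\varepsilon'=\varepsilon/4$. The expected reward in every round is then at most $(U^\star-3\varepsilon/4+o(1))k\sqrt L$. Proposition 1 gives $R_N\ge\frac\varepsilon2Nk\sqrt L$ for large $t$. ∎

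## E The computations for Section 5

When all modes are categorical, (1) reduces to $d_a(\mathcal C)=h_{\mathcal C}(J(a))$.

**Corollary 1.** A support of size $i$ has weight $(1-\rho)^i\rho^{m-i}$. Giving it the value $e_i$ maximizes $U$ subject to $e(M)\le m$, by Cauchy–Schwarz. For $|S|=s$,
$$e(S)=m\,\frac{\rho^{m-s}-\rho^m}{1-\rho^m}\le s,$$
by convexity in $s$ and equality at $s=0,m$. This vector is therefore the unique maximizer.

Let $\mathcal D_p$ be the set of components with support size less than $p$. Then
$$\varphi_{\mathcal D_p}(S)=s-\sum_{i=1}^{p-1}\binom si e_i,$$
which is concave in the integer $s$. The smallest cost outside $\mathcal D_p$ is its minimum over $s\in\{p,m\}$, attained by every support of size $p$. Formula (3) gives the lower bound, and the chain $\mathcal D_1\subseteq\dots\subseteq\mathcal D_{m+1}$ gives the upper bound.

For $m=3$ and $\rho=1/2$, every $e_i$ equals $3/7$. Initially a support $J$ costs $|J|$. After the singletons, pairs cost $8/7$ and the triple costs $12/7$. After the pairs, the triple costs $3/7$. Recursion (2) gives the stated exponents.

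**Section 5.2.** Number the components in the listed order. Feasibility requires $e_1\le1$, $e_1+e_2\le2$, and either $e_3\le1/2$ or $e_2+e_3\le3/2$.

If $e_3\le1/2$, Cauchy–Schwarz gives the maximizer $(1/2,3/2,1/2)$, with value $5$. If $e_3>1/2$, then $e_2<1$ and
$$U(e)\le\sqrt2+\sqrt{6e_2}+\sqrt{3-2e_2}\le\sqrt2+\sqrt6+1<5.$$

The initial costs are $(1,3/2,5/2)$. After the first component, the other two cost $1$ and $2$. After the first two, the third costs $1/2$. Recursion (2) gives the exponents.

The input maximizing the first component is independent of the second. Whp, the second component is at most $(1+o(1))\sqrt{2L}$ at that input. For small $\zeta$, the input therefore has no cell in $\mathcal N_\zeta$, and Lemma 5 gives the stated loss.

**Section 5.3.** The maximizer is $e_1=2w_1/(w_1+w_2)\le1$ and $e_2=2-e_1$. Initially the row effect costs $1$ and the interaction costs $2\beta<1$. After the interaction, the row effect costs $\min\{1,2-e_2\}=e_1$. Hence $c^\star=\max\{2\beta,e_1\}$.
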